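# Bayesian Regression and Synthetic Control with an Arbitrary Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic controls, like many high-dimensional estimators, are computed by least squares with a convex constraint or penalty. The posterior obtained by exponentiating the penalty can be far less accurate than the estimator. We prove that a different, explicit prior never has this defect: for every design, every convex penalty and every true mean, the mean squared error of a posterior draw of the fitted values is within universal constant factors of that of the estimator. Under the simplex constraint, this prior is the spike-and-slab prior analyzed by Xu and Zhou, with their penalty on model size replaced by an external angle. We then construct a hierarchical prior whose posterior matches, at every true mean, the best of countably many convex penalties. In particular, a posterior can learn how strictly to impose the simplex constraint at a logarithmic additive cost. These results need no eigenvalue, sparsity or signal-strength condition, and they allow misspecification. The adaptation result extends to non-Gaussian likelihoods.

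*Keywords:* constrained linear regression; oracle inequality; posterior contraction; soft simplex constraint; spike-and-slab prior.

## 1 Introduction

### 1.1 Background on Constrained Bayesian Regression

The synthetic control method (SCM) predicts the untreated outcome of a treated unit by combining $N$ control units. Let $Y\in\mathbb R^M$ contain the pre-treatment outcomes of the treated unit, and let the columns of $X\in\mathbb R^{M\times N}$ contain those of the controls. Most versions of SCM choose weights
$$
\hat w(Y)\in\operatorname*{argmin}_{w\in\mathbb R^N}\Big\{\tfrac12\|Y-Xw\|^2+h(w)\Big\} \tag{1}
$$
for a convex function $h$, where $\|\cdot\|$ is the Euclidean norm. In the original method of Abadie and Gardeazabal (2003), $h$ is zero on the simplex $\Delta^{N-1}$ and infinite elsewhere. Hsiao et al. (2012) drop the constraint, and Carvalho et al. (2018) use the Lasso. Outside econometrics, (1) includes isotonic and convex regression, total variation denoising and nuclear norm regularization.

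Xu and Zhou (2025) proposed a Bayesian compromise, BVS-SS, in which $w$ deviates from a sparse point of the simplex with a variance parameter $\tau$ learned from the data. Their theory covers $\tau=0$, under restricted eigenvalue and $\beta$-min conditions, and the limit $\tau\to\infty$ for fixed data. It leaves open two questions that motivate such a model. Can a posterior be as accurate as the estimator (1) when the controls are collinear, the weights are dense or the model is wrong? And can it decide how strictly to impose the constraint about as well as someone who knows the truth?

The obvious prior does not answer the first question. With noise variance $\sigma^2$, the prior $e^{-h/\sigma^2}$ has (1) as its posterior mode, but the bulk of the posterior may lie far from the mode. Castillo et al. (2015) proved this for the Lasso, and Proposition 2 below shows that every log-concave prior on the simplex can fail badly. One can lower the temperature (Dalalyan et al., 2018) or project an unconstrained posterior (Chakraborty and Ghosal, 2021), but both remedies depart from Bayes' rule for the constrained model.

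For exact posteriors, contraction rates have been established one type of structure at a time. Examples include simplex weights (Yang and Dunson, 2014), sparse vectors (Castillo et al., 2015), unions of subspaces (Gao et al., 2020), and hierarchies of models with controlled local entropy (Han, 2021). Lee et al. (2026) study Bayesian selection of control units under the hard simplex constraint. These contraction results bound the posterior error by a dimension or an entropy. To our knowledge, none compares it with the actual risk of (1) for a general penalty.

### 1.2 Overview of this Work

Our starting point is a modification of the prior that Xu and Zhou make to simplify their proofs. They multiply the probability of each model by three factors, whose product is the volume of the convex hull of the selected controls. With one further geometric factor, their prior becomes the distribution of the estimator (1) applied to a fictitious response. This description makes sense for any convex $h$, and Section 2 takes it as the definition of the *canonical prior*.

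The construction has precedents. The fictitious response follows the normalized maximum likelihood distribution of Shtarkov (1987), in its penalized form (Grünwald, 2007). The induced law of the estimator appears in coding theory (Barron et al., 1998), from which we take the name. Quinn et al. (2023) proposed it as a prior that puts mass on the boundary of a model, and Mourtada (2023) identified its normalizing constant, for a convex constraint, with the Wills functional. Priors defined as images under proximal maps were developed by M. Xu et al. (2024); see also Duan et al. (2026). Our contributions are the following theorems, stated in Section 3, and the hierarchical prior in the second.

Theorem 1 shows that the posterior risk under the canonical prior lies between $1/33$ and $183$ times the risk of (1), at every true mean. There is no remainder term. Every bound on the prediction risk of a convex penalized estimator thus becomes a posterior contraction theorem.

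Theorem 2 treats a countable family of penalties with weights $\pi_k$. A single prior gives a posterior whose risk is at most a constant times that of the $k$-th estimator, plus $24\sigma^2\log(1/\pi_k)$, for all $k$ at once. Oracle inequalities of this type, with better constants, are known for mixtures of linear projections (Leung and Barron, 2006). For nonlinear estimators, Bellec and Zhang (2021) analyze selection by Stein's unbiased risk estimate, with a remainder polynomial in the number of candidates. Theorem 2 allows arbitrary convex penalties and controls the whole posterior. Theorem 3 extends it to other likelihoods.

Section 4 applies these results to the hard and soft simplex constraints, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 The Canonical Prior

### 2.1 Model and Prior

The working model is $Y=Xw+\epsilon$ with $\epsilon\sim N(0,\sigma^2I)$. The precision $\phi=\sigma^{-2}$ is known until Section 3.3. We make one assumption on the penalty.

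**(A1)** The function $h:\mathbb R^N\to[0,\infty]$ is convex and not identically infinite. The minimum in (1) is attained for every response, and $\hat w$ is a Borel choice of minimizer.

For $z,f\in\mathbb R^M$, define the fitted value, the minimized criterion and the risk by
$$
\hat f(z)=X\hat w(z),\qquad Q(z)=\min_w\Big\{\tfrac12\|z-Xw\|^2+h(w)\Big\},\qquad R(f)=\mathbb E\|\hat f(f+\epsilon)-f\|^2 .
$$
The canonical prior is
$$
p(z)\propto e^{-\phi Q(z)},\qquad w=\hat w(z). \tag{2}
$$
One draws a fictitious treated series $z$, favoring those that the controls fit well, and takes its synthetic control weights. The prior is proper if $h$ grows at least linearly, and it has no tuning parameter beyond those in $h$.

For the simplex, (2) has an explicit form. Let $K$ be the convex hull of the columns of $X$. The *external angle* $\omega(F)$ of a face $F$ of $K$ is the standard Gaussian measure of its normal cone, computed within the linear span of that cone.

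**Proposition 1.** *Under the hard simplex constraint, the canonical prior of $Xw$ is proportional to $\sum_F\omega(F)(\phi/2\pi)^{\dim F/2}\,\mathrm{vol}_F$. Here $F$ ranges over the nonempty faces of $K$, including $K$, and $\mathrm{vol}_F$ is Lebesgue measure on $F$. Suppose the controls lying on $F$ are indexed by $\gamma$ and $X_\gamma$ has full column rank. Then the prior probability that $w$ has support $\gamma$ is*
$$
p(\gamma)\propto\omega(F)\Big(\frac{\phi}{2\pi}\Big)^{(|\gamma|-1)/2}\,\Gamma(|\gamma|)^{-1}\big\{\mathsf 1^\top(X_\gamma^\top X_\gamma)^{-1}\mathsf 1\big\}^{1/2}\det(X_\gamma^\top X_\gamma)^{1/2}, \tag{3}
$$
*and given $\gamma$, the vector $w_\gamma$ is uniform on $\Delta^{|\gamma|-1}$.*

*Proof.* See Appendix S3.1. ∎

The last three factors in (3), the power of $\phi$ and the uniform slab all occur in Section 4.1 of Xu and Zhou (2025). The external angle replaces their prior inclusion probability and their bound on model size.

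The Lasso gives a second example. If $X=I$, $\sigma=1$ and $h=\lambda\|\cdot\|_1$, the coordinates of $w$ are independent, with law proportional to
$$
\{2\Phi(\lambda)-1\}\,\delta_0+(2\pi)^{-1/2}e^{-\lambda^2/2}e^{-\lambda|w|}\,\mathrm dw .
$$
So the canonical prior adds a spike to the usual Laplace prior.

### 2.2 Learning the Penalty from the Data

Let $h_1,h_2,\dots$ be a finite or countable family satisfying (A1), with associated $\hat w_k,\hat f_k,Q_k,R_k$. Let $\pi_k>0$ with $\sum_k\pi_k\le1$, and put $\bar Q_k(f)=\mathbb E\,Q_k(f+\epsilon)$. For a constant $A>0$, the *hierarchical prior* is
$$
p(k,z)\propto\pi_k^3\exp\Big[-\phi\big\{Q_k(z)-\bar Q_k(f)+A\,R_k(f)\big\}\Big],\qquad f=\hat f_k(z),\quad w=\hat w_k(z). \tag{4}
$$
Subtracting $\bar Q_k$ removes the overall level of the $k$-th criterion, which says nothing about accuracy. The term $R_k(f)$ charges the risk that the $k$-th estimator would have if $f$ were the truth. The prior may be improper, and it does not involve $Y$.

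### 2.3 Posterior Distribution and ATT Estimation

Under (2), the posterior is
$$
p(z\mid y)\propto\exp\Big\{-\phi Q(z)-\frac\phi2\|y-\hat f(z)\|^2\Big\}. \tag{5}
$$
It is always proper. Indeed, $Q(z)\ge\|z-\hat f(z)\|^2/2$, so the exponent is at most $-\phi\|z-y\|^2/4$. Evaluating (5) takes one convex program and no integration over the simplex. The posterior under (4) is obtained by multiplying by the same likelihood.

Let $\tilde X$ and $\tilde Y^{(1)}$ hold the control and treated outcomes in $\tilde M$ post-treatment periods. Each posterior draw $w$ gives a counterfactual $\tilde Xw$ and an estimate $\tilde M^{-1}\mathsf 1^\top(\tilde Y^{(1)}-\tilde Xw)$ of the average treatment effect on the treated (ATT).

## 3 Theoretical Results

In Sections 3.1 and 3.2 the data follow $Y\sim N(f^*,\sigma^2I)$. The mean $f^*\in\mathbb R^M$ is arbitrary and need not lie in the column space of $X$. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation over $Y$, and $\mathbb E_y$ for posterior expectation. The *posterior risk* is
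$$
B(f^*)=\mathbb E^*\,\mathbb E_y\|Xw-f^*\|^2 .
$$
It is the risk of the posterior mean plus the expected posterior variance. The symbol $C$ denotes a universal constant unless stated otherwise.

### 3.1 Risk Equivalence for a Fixed Penalty

**Theorem 1.** *Assume (A1) and use the canonical prior (2). For every $X$, $\sigma$ and $f^*$,*
$$
\frac1{33}\,R(f^*)\le B(f^*)\le183\,R(f^*). \tag{6}
$$
*The posterior has Gaussian tails, in the sense that*
$$
\mathbb E^*\log\mathbb E_y\exp\Big\{\frac{\|Xw-f^*\|^2}{27\sigma^2}\Big\}\le\frac{27R(f^*)}{4\sigma^2}. \tag{7}
$$
*Moreover, if $\nu$ is the posterior distribution of $z$ averaged over $Y$, then*
$$
\mathrm{KL}\big(\nu\,\|\,N(f^*,\sigma^2I)\big)\le176\,R(f^*)/\sigma^2 . \tag{8}
$$

*Proof sketch.* The full proof is in Appendix S2.1. Take $\sigma=1$, and write $r^2=B(f^*)$ and $t^2=R(f^*)$. Let $D^2/2$ be the relative entropy of $(Y,z)$ with respect to two independent copies of the data. As in Zhang (2006), we view the posterior as the solution of a variational problem. Comparing it with an independent copy of the data, and using the convexity of $h$, gives
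$$
r^2+D^2/2\le T+rt .
$$
Here $T$ is the sum of two inner products of the error $Xw-f^*$. One is with the noise. The other is with the displacement that transports $z$ to the law of the data.

Standard inequalities give $T\le\sqrt2\,rD$. This yields nothing, because $\sqrt2\,rD\le r^2+D^2/2$ always holds. The key step, Lemma S4, shows that the two inner products cannot both be extremal. We split $z$ into three exchangeable parts. The transport bound is tight only if one part nearly determines the error. But one part carries at most a third of the relative entropy, which is too little for the noise bound to be tight. This improves $\sqrt2$ to $\sqrt{50/27}$ and forces $r\le27t/2$. ∎

Inequality (8) transfers other properties of the estimator to the posterior. By data processing, for every Borel set $E$ of weights,
$$
\mathbb E^*\,p(w\in E\mid Y)\le\frac{176R(f^*)/\sigma^2+\log2}{-\log\mathbb P^*\{\hat w(Y)\in E\}} .
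$$
The set $E$ may concern sparsity or post-treatment error, for example.

To illustrate (6) outside SCM, take isotonic regression. Bellec (2018) proved that $R(f^*)\le\|f-f^*\|^2+\sigma^2k\log(eM/k)$ for every nondecreasing $f$ with $k$ constant pieces. By Theorem 1, the canonical posterior satisfies the same bound up to the factor $183$, without any prior on $k$ being specified.

### 3.2 Adaptation over Penalties

**Theorem 2.** *Let each $h_k$ satisfy (A1), and use the prior (4) with $A=650$. For every $X$, $\sigma$ and $f^*$, the posterior is almost surely proper and*
$$
B(f^*)\le\inf_k\Big\{21000\,R_k(f^*)+24\,\sigma^2\log(1/\pi_k)\Big\}. \tag{9}
$$

*Proof.* See Appendix S2.2. ∎

The penalties need not be nested or otherwise related. We have not optimized the constants. The main ingredient is Lemma S5: if a convex penalized estimator has small average risk under a distribution of means, then a noisy observation carries little information about the mean. This prevents the poor members of the family from fitting the noise.

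### 3.3 Other Likelihoods

Now let the data have density $p_f$, jointly measurable in $f$ and the data. The parameter $f$ ranges over a convex Borel set $\mathcal F\subset\mathbb R^M$ containing $f^*$ and all fitted values $\hat f_k(z)$. We define (4) and $R_k$ as before with $\sigma=1$, and form the posterior with the likelihood $p_{Xw}$. We assume the following for constants $L,\beta,\eta>0$.

**(A2)** $\mathrm{KL}(p_{f^*}\|p_f)\le L\|f-f^*\|^2$ for all $f\in\mathcal F$.

**(A3)** For each $c\in\mathcal F$ there is a test $\mathsf T_c\in\{0,1\}$, measurable in $c$, of $f^*$ against $\{f\in\mathcal F:\|f-c\|\le\eta\|c-f^*\|\}$, with both error probabilities at most $e^{-\beta\|c-f^*\|^2}$.

**Theorem 3.** *Assume (A1) to (A3), and let $A=2+72/\beta+\beta(1+\eta^{-2})$. Then the posterior is almost surely proper, and*
$$
B(f^*)\le C'\inf_k\{R_k(f^*)+\log(e/\pi_k)\},
$$
*where $C'$ depends only on $L,\beta,\eta$.*

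*Proof.* See Appendix S2.3. ∎

Assumption (A3) is the usual local testing condition. It holds for independent observations when the sum of their squared Hellinger distances is comparable to $\|f-f'\|^2$ on $\mathcal F$ (Ghosal and van der Vaart, 2007, Lemma 2). Thus Theorem 3 covers logistic and Poisson regression with bounded linear predictors. It also covers Gaussian regression with bounded means and unknown $\sigma$ in a fixed compact subinterval of $(0,\infty)$. For this, append the coordinate $\sqrt M\log\sigma$ to $f$ and constrain it to the corresponding interval, which adds at most one to each $R_k(f^*)$.

## 4 Applications to Synthetic Control

### 4.1 The Hard Simplex Constraint

The next corollary combines Theorem 1 with familiar bounds for least squares. The projection argument in part (i) follows Dalalyan et al. (2017).

**Corollary 1.** *Let $f^*=Xw^*$ with $w^*\in\Delta^{N-1}$, and use the prior of Proposition 1.*

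*(i) If every column of $X$ is within distance $d$ of a common $q$-dimensional subspace, then*
$$
B(f^*)\le C\big\{\sigma^2q+\sigma d\sqrt{\log2N}\big\}.
$$

*(ii) Suppose $w^*$ has $\ell^*$ nonzero entries and $\|X_j\|^2\le M$ for all $j$. Suppose also that, for some $\underline\lambda>0$, we have $\|X(w-w^*)\|^2\ge M\underline\lambda\|w-w^*\|^2$ for all $w\in\Delta^{N-1}$. Then*
$$
B(f^*)\le\frac{C\sigma^2\ell^*\log2N}{\underline\lambda},\qquad\mathbb E^*\mathbb E_y\|w-w^*\|^2\le\frac{C\sigma^2\ell^*\log2N}{\underline\lambda^2M}.
$$

*Proof.* See Appendix S3.2. ∎

Part (i) shows that the posterior benefits from a factor structure in the controls without being told about it. Part (ii) has the rate of the first term in Theorem 3 of Xu and Zhou (2025), with the true model size in place of a preset upper bound, and it needs no $\beta$-min condition. Its eigenvalue condition concerns feasible directions, whereas theirs concerns sparse vectors.

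For stationary Gaussian controls, no eigenvalue condition is needed to pass to the counterfactual. Let the rows of $X$ and $\tilde X$ be independent $N(0,\Sigma)$ vectors, independent of $\epsilon$, with $\Sigma_{jj}\le1$. Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-c_1e^{-c_2M}$ for universal $c_1,c_2>0$,
$$
\|\Sigma^{1/2}u\|\le4\|Xu\|/\sqrt M+36\|u\|_1\sqrt{(\log N)/M}\quad\text{for all }u .
$$
Since $\|w-w^*\|_1\le2$, on this event the posterior mean squared error of the counterfactual mean is at most $C\{R(f^*)+\log N\}/M$ per period.

The point masses on faces in Proposition 1 cannot be replaced by a log-concave distribution, such as the uniform one.

**Proposition 2.** *Let $M=N\ge10$, $\sigma=1$ and $X=(\sqrt N/2)I$. For every log-concave prior on $\Delta^{N-1}$, there is a control $j$ such that $B(X_j)\ge N/64$. Under the canonical prior, $B(X_j)\le C\log N$ for every $j$.*

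*Proof.* See Appendix S3.3. ∎

### 4.2 The Soft Simplex Constraint

For $0<\tau<\infty$, let
$$
h_\tau(w)=\min_{\mu\in\Delta^{N-1}}\frac{\|w-\mu\|^2}{2\tau},
$$
which is the penalty implied by the Gaussian layer of BVS-SS. Let $h_0$ be the hard constraint and $h_\infty=0$. Write $R_\tau$ for the corresponding risks.

We apply (4), with $A=650$, to the following family:

- $h_0$ and $h_\infty$, each with weight $1/4$;
- $h_{\tau_j}$ for $\tau_j=e^{j/\sqrt M}$ and $j\in\mathbb Z$, with weight $1/\{16(1+j^2)\}$;
- the hard constraint restricted to each nonempty set $\gamma$ of controls, with weight $1/\{4N\binom N{|\gamma|}\}$.

**Corollary 2.** *Let $c(0)=c(\infty)=1$, and let $c(\tau)=\log(2M)+\log(1+|\log\tau|)$ otherwise. For every $X$, $\sigma$ and $f^*$,*
$$
B(f^*)\le C\min\Big[\inf_{\tau\in[0,\infty]}\big\{R_\tau(f^*)+\sigma^2c(\tau)\big\},\ \min_{\mu\in\Delta^{N-1}}\big\{\|f^*-X\mu\|^2+\sigma^2\|\mu\|_0\log2N\big\}\Big].
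$$

*Proof.* See Appendix S3.4. ∎

One posterior therefore competes with classical SCM, unconstrained regression, every soft constraint between them, and the best sparse synthetic control. This holds whether or not the simplex constraint is true.

## 5 Conclusion and Future Directions

Every convex penalized least-squares estimator has an exact Bayesian counterpart with the same prediction risk, up to universal constants, at every true mean. A hierarchical version selects the penalty at a logarithmic additive cost.

Three issues remain. First, we give no guarantee for posterior sampling. The density (5) need not be log-concave, and (4) also requires computing $\bar Q_k$ and $R_k$. Second, our results concern accuracy. They do not imply selection consistency or frequentist coverage of credible intervals for the ATT. Third, the best constants in (6) and (9) are unknown. The case $h=0$, $X=I$ shows that the upper constant in (6) is at least $2$.

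# APPENDIX

Rescaling $X,Y,z$ by $\sigma^{-1}$ and $h$ by $\sigma^{-2}$, we take $\sigma=1$ in Sections S1 and S2. We write $\mathcal N$ for the standard Gaussian law on $\mathbb R^M$, $I(\cdot\,;\cdot)$ for mutual information, and $S$ for discrete or differential entropy. We put $S_0=(M/2)\log(2\pi e)$.

## S1 Auxiliary Results

This section collects standard facts in the form we need.

**Lemma S1.** *For $c\in\mathbb R^M$, let $\psi_c(x)=\|x\|^2/2-Q(c+x)$ and $m_c(x)=\hat f(c+x)-c$. For $g\sim\mathcal N$, let $u_f=f-\hat f(f+g)$ and $\bar Q(f)=\mathbb EQ(f+g)$.*

*(i) $\psi_c(x)-\psi_c(x')\le\langle m_c(x),x-x'\rangle-\frac12\|m_c(x)-m_c(x')\|^2$.*

*(ii) $\|u_f-u_{f'}\|^2\le\langle u_f-u_{f'},f-f'\rangle$, and both $\hat f$ and $\sqrt R$ are $1$-Lipschitz.*

*(iii) $\bar Q(f)-\bar Q(f')\le\sqrt{R(f)}\,\|f-f'\|$.*

*Proof.* We have
$$
\psi_c(x')=\max_w\Big\{\langle x',Xw-c\rangle-\tfrac12\|Xw-c\|^2-h(w)\Big\}.
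$$
The objective is concave, and its quadratic part is $-\|Xw\|^2/2$. So its value at the maximizer $w'$ exceeds its value at any $w$ by at least $\|X(w-w')\|^2/2$. Taking $w=\hat w(c+x)$ proves (i).

Adding (i) to the same inequality with $x,x'$ exchanged gives
$$
\|\hat f(z)-\hat f(z')\|^2\le\langle\hat f(z)-\hat f(z'),z-z'\rangle .
$$
Expanding shows that $z\mapsto z-\hat f(z)$ satisfies this inequality too. Since $R(f)=\mathbb E\|u_f\|^2$, part (ii) follows.

By (i), $\psi_0$ is convex with continuous subgradient $\hat f$, so $\nabla Q(z)=z-\hat f(z)$. Also $Q$ is convex, being a partial minimum of a jointly convex function. Hence $\bar Q$ is convex with gradient $\mathbb Eu_f$, whose norm is at most $\sqrt{R(f)}$. This proves (iii). ∎

We use the Donsker–Varadhan inequality $\mathbb E_\nu G\le\mathrm{KL}(\nu\|\Lambda)+\log\int e^G\,\mathrm d\Lambda$, in which equality holds for $\mathrm d\nu\propto e^G\,\mathrm d\Lambda$. The next lemma deals with integrability.

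**Lemma S2.** *Let $Y\sim P$, and let $\Lambda$ be a nonzero measure on $\mathbb R^M$ or $\mathbb N\times\mathbb R^M$ that is finite on bounded sets. Suppose $\mathbb E|G(Y,v)|$ is bounded on bounded sets of $v$, and put $Z(y)=\int e^{G(y,v)}\Lambda(\mathrm dv)$. For a joint law of $(Y,v)$ with $Y\sim P$, define its value*
$$
V=\mathbb EG(Y,v)-\mathrm{KL}\big(\mathrm{law}(Y,v)\,\|\,P\otimes\Lambda\big).
$$
*Then $V\le\mathbb E\log Z(Y)$ whenever both terms of $V$ are finite. Conversely, $\mathbb E\log Z(Y)\le\sup V$, where the supremum is over the laws for which $v$ is bounded, the relative entropy is finite and the negative part of $G$ is integrable. We call these laws regular.*

*Proof.* The first claim is the Donsker–Varadhan inequality conditional on $Y$.

For the second, let $Z_n$ be the integral of $e^{\min(G,n)}$ over the ball of radius $n$. For large $n$, $\log Z_n$ is bounded above, and it is integrable by Jensen's inequality. Give $v$ the conditional density $e^{\min(G,n)}/Z_n$ on this ball. Then $\log Z_n$ equals the conditional mean of $\min(G,n)$ minus the conditional relative entropy. The first term is bounded above and the relative entropy is bounded below, so both are integrable. Thus this law is regular and has $V\ge\mathbb E\log Z_n$. Monotone convergence completes the proof. ∎

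**Lemma S3.** *(i) Let $(\xi,\xi')$ have finite relative entropy with respect to $\mathcal N\otimes\mathcal N$. There is $(\zeta,\zeta')\sim\mathcal N\otimes\mathcal N$, with $\zeta$ a function of $\xi$ and $\zeta'$ a function of $(\xi,\xi')$, such that*
$$
\mathbb E\|\xi-\zeta\|^2\le2\,\mathrm{KL}(\mathrm{law}(\xi)\|\mathcal N),\qquad\mathbb E\|\xi'-\zeta'\|^2\le2\,\mathbb E\,\mathrm{KL}(\mathrm{law}(\xi'\mid\xi)\|\mathcal N).
$$
*(ii) If $g\sim\mathcal N$, then $\mathbb E\|\mathbb E[g\mid U]\|^2\le2I(g;U)$ for any random element $U$.*

*Proof.* Talagrand (1996) proved that the monotone map from a law on $\mathbb R$ to $N(0,1)$ has mean squared displacement at most twice the relative entropy. Apply this map to each coordinate conditionally on the preceding ones, and sum using the chain rule. This gives (i).

In particular, any law $\nu$ on $\mathbb R^M$ has a mean of squared norm at most $2\,\mathrm{KL}(\nu\|\mathcal N)$. Applying this to the law of $g$ given $U$ proves (ii); compare Russo and Zou (2016). ∎

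## S2 Proofs for Section 3

### S2.1 Proof of Theorem 1

#### S2.1.1 A Joint Bound on Transport and Noise

The splitting below is a discrete analogue of revealing a Gaussian vector gradually, a device used by Eldan et al. (2020) to study near-equality in the logarithmic Sobolev inequality.

**Lemma S4.** *Let $g\sim\mathcal N$ and $D^2=2\,\mathrm{KL}(\mathrm{law}(g,x)\|\mathcal N\otimes\mathcal N)<\infty$. The pair $(g,x)$ can be coupled with a vector $x_0\sim\mathcal N$ so that $\mathbb E\|x-x_0\|^2\le D^2$ and, for every map $m$ with $r^2=\mathbb E\|m(x)\|^2<\infty$,*
$$
\mathbb E\langle m(x),\,x-x_0+g\rangle\le\kappa\,rD,\qquad\kappa=\sqrt{50/27}.
$$

*Proof.* Let $\rho$ be the density of $(g,x)$ with respect to $\mathcal N\otimes\mathcal N$. Give $(g,\xi_1,\xi_2,\xi_3)$ the density $\rho(g,(\xi_1+\xi_2+\xi_3)/\sqrt3)$ with respect to $\mathcal N^{\otimes4}$. Put
$$
s=1/3,\qquad\xi=\xi_1,\qquad\xi'=(\xi_2+\xi_3)/\sqrt2,\qquad x=\sqrt s\,\xi+\sqrt{1-s}\,\xi' .
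$$
Then $(g,x)$ has the required law. Both $(g,\xi_1,\xi_2,\xi_3)$ and $(g,\xi,\xi')$ have relative entropy $D^2/2$ with respect to the standard Gaussian law.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Apply this conditionally on $g$. Since the $\xi_i$ are exchangeable,
$$
\mathrm{KL}(\mathrm{law}(g,\xi)\|\mathcal N\otimes\mathcal N)\le sD^2/2. \tag{S1}
$$

Define nonnegative numbers $a_i,b_i,D_i$ by
$$
\begin{aligned}
a_1^2&=2\,\mathrm{KL}(\mathrm{law}(\xi)\|\mathcal N),&a_2^2&=2\,\mathbb E\,\mathrm{KL}(\mathrm{law}(\xi'\mid\xi)\|\mathcal N),\\
b_1^2&=\mathbb E\|\mathbb E[g\mid\xi]\|^2,&b_2^2&=\mathbb E\|\mathbb E[g\mid\xi,\xi']-\mathbb E[g\mid\xi]\|^2,
\end{aligned}
$$
and $D_i^2=a_i^2+b_i^2$. By the chain rule, twice the left side of (S1) is $a_1^2+2I(g;\xi)$, while $D^2=a_1^2+a_2^2+2I(g;\xi,\xi')$. Lemma S3(ii) therefore gives
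$$
D_1^2\le sD^2,\qquad D_1^2+D_2^2\le D^2. \tag{S2}
$$

Take $(\zeta,\zeta')$ from Lemma S3(i), and set $x_0=\sqrt s\,\zeta+\sqrt{1-s}\,\zeta'$. Then $x_0\sim\mathcal N$ and $\mathbb E\|x-x_0\|^2\le a_1^2+a_2^2\le D^2$.

Let $r_1^2=\mathbb E\|\mathbb E[m(x)\mid\xi]\|^2$ and $r_2^2=r^2-r_1^2$. Because $\xi-\zeta$ is a function of $\xi$,
$$
\mathbb E\langle m(x),x-x_0\rangle\le\sqrt s\,r_1a_1+\sqrt{1-s}\,r\,a_2 .
$$
Decomposing $m(x)$ and $\mathbb E[g\mid\xi,\xi']$ into their conditional means given $\xi$ and the orthogonal remainders gives
$$
\mathbb E\langle m(x),g\rangle\le r_1b_1+r_2b_2 .
$$
By two applications of the Cauchy–Schwarz inequality, the sum of these bounds is at most
$$
r_1\sqrt{1+s}\,D_1+\{(1-s)r^2+r_2^2\}^{1/2}D_2\le\sqrt{2-s}\;r\,\{(1+s)D_1^2+D_2^2\}^{1/2}.
$$
By (S2), $(1+s)D_1^2+D_2^2\le(1+s^2)D^2$. Finally, $(2-s)(1+s^2)=50/27$. ∎

#### S2.1.2 The Variational Argument

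Write $g=Y-f^*$, $x=z-f^*$, $\psi=\psi_{f^*}$, $m=m_{f^*}$ and $t^2=R(f^*)$. Then $Xw-f^*=m(x)$. By (5), the posterior of $x$ has density $e^{G(g,x)}/Z(g)$ with respect to $\mathcal N$, where
$$
G(g,x)=\psi(x)-\int\psi\,\mathrm d\mathcal N+\langle g,m(x)\rangle-\tfrac12\|m(x)\|^2 .
$$
We use Lemma S2 with $\Lambda=\mathcal N$. The product law $\mathcal N\otimes\mathcal N$ has value $-t^2/2$, so
$$
\mathbb E\log Z\ge-t^2/2. \tag{S3}
$$

Now take any law of $(g,x)$ with $g\sim\mathcal N$ and finite relative entropy $D^2/2$. It has finite second moments. Let $r^2=\mathbb E\|m(x)\|^2$, and take $x_0$ from Lemma S4. Since $\mathbb E\|m(x_0)\|^2=t^2$ and $m$ is $1$-Lipschitz,
$$
(r-t)^2\le\mathbb E\|m(x)-m(x_0)\|^2\le D^2. \tag{S4}
$$
Lemma S1(i) with $x'=x_0$, followed by Lemma S4, bounds the value of this law:
$$
V\le\kappa rD-\frac{(r-t)^2}2-\frac{r^2}2-\frac{D^2}2\le-\frac{2r^2}{27}+rt-\frac{t^2}2. \tag{S5}
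$$

*Proof of (7) and the upper bound in (6).* Let $Z^+$ be defined like $Z$, with $G+\|m\|^2/27$ in place of $G$. Lemma S2 and (S5) give
$$
\mathbb E\log Z^+\le\sup_{r\ge0}\Big(-\frac{r^2}{27}+rt\Big)-\frac{t^2}2=\frac{27t^2}4-\frac{t^2}2 .
$$
Subtracting (S3) proves (7). Jensen's inequality then gives $B(f^*)\le27^2t^2/4\le183t^2$.

*Proof of (8) and the lower bound in (6).* Let $x$ be a posterior draw, so that $r^2=B(f^*)$. We first check that $D<\infty$. In this check $C_0$ may depend on $X,h,f^*$. The bound following (5) gives
$$
G-\|x\|^2/2\le-\|x-g\|^2/4+\|g\|^2/2+C_0,
$$
and Jensen's inequality gives $\log Z\ge-C_0(1+\|g\|)$. Hence $\log\mathbb E_ye^{\|x-g\|^2/8}\le C_0(1+\|g\|^2)$, so $\mathbb E\|x\|^2<\infty$. As $G$ grows at most quadratically, $D^2/2=\mathbb EG-\mathbb E\log Z$ is finite.

This law has value $\mathbb E\log Z$. So (S3) and the first inequality in (S5) give
$$
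D^2/2\le r(\kappa D+t)-r^2. \tag{S6}
$$
The right side is at most $(\kappa D+t)^2/4$. Therefore $D\le t/(\sqrt2-\kappa)$, and $D^2/2\le176t^2$. Passing to the marginal law of $x$ proves (8).

By (S4), $t\le r+D$. Inserting this in (S6) gives $D\le2(\kappa+1)r$. Thus $t\le(2\kappa+3)r$, and $(2\kappa+3)^2<33$. ∎

### S2.2 Proof of Theorem 2

#### S2.2.1 Small Risk Implies Small Information

**Lemma S5.** *Let $f$ be a bounded random vector, and let $g'\sim\mathcal N$ be independent of it. For any penalty satisfying (A1), put $\bar R=\mathbb ER(f)$ and $v^2=\mathbb E\|f-\mathbb Ef\|^2$. Then*
$$
I(f;f+g')\le6v\sqrt{\bar R}.
$$

*Proof.* Let $e(\delta)=\mathbb E\|f-\mathbb E[f\mid\delta f+g']\|^2$. The identity of Guo et al. (2005) states that
$$
I(f;f+g')=\int_0^1\delta\,e(\delta)\,\mathrm d\delta .
$$
Let $f_0$ be an independent copy of $f$, and put $f_\delta=(1-\delta)f_0+\delta f$. From $\delta f+g'$ and $f_0$ we can compute $f_\delta+g'$. We then estimate $f$ by $f_0+\{\hat f(f_\delta+g')-f_0\}/\delta$. Since $f_0$ is independent of $(f,g')$, this shows $e(\delta)\le\delta^{-2}\,\mathbb ER(f_\delta)$.

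Define $u$ as in Lemma S1, with noise $g'$. Applying part (ii) to the pairs $(f_\delta,f_0)$ and $(f,f_\delta)$ gives
$$
\|u_{f_\delta}-u_{f_0}\|^2\le\delta\langle u_{f_\delta}-u_{f_0},f-f_0\rangle\le\delta\langle u_f-u_{f_0},f-f_0\rangle .
$$
By symmetry and independence, the right side has mean $2\delta\,\mathbb E\langle u_f,f-\mathbb Ef\rangle\le2\delta v\sqrt{\bar R}$. Hence
$$
\mathbb ER(f_\delta)=\mathbb E\|u_{f_\delta}\|^2\le2\bar R+4\delta v\sqrt{\bar R}.
$$
Also $e(\delta)\le v^2$. Bounding a minimum by the geometric mean,
$$
e(\delta)\le\min\{v^2,2\bar R/\delta^2\}+4v\sqrt{\bar R}/\delta\le6v\sqrt{\bar R}/\delta .
$$
Integration proves the claim. ∎

#### S2.2.2 An Entropy Bound for the Prior

**Lemma S6.** *Let $z$ be a bounded random vector with finite differential entropy, and let $f=\hat f(z)$. For every $c\in\mathbb R^M$,*
$$
S(z)-S_0+\mathbb E\{\bar Q(f)-Q(z)\}\le\mathbb E\|f-c\|^2+\tfrac12\mathbb ER(f).
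$$

*Proof.* Put $x=z-c$ and $\mathcal K=\mathrm{KL}(\mathrm{law}(x)\|\mathcal N)$. Writing out the Gaussian density gives
$$
S(z)-S_0+\bar Q(c)-\mathbb EQ(z)=\mathbb E\psi_c(x)-\int\psi_c\,\mathrm d\mathcal N-\mathcal K .
$$
By Lemma S3(i), there is $x_0\sim\mathcal N$ with $\mathbb E\|x-x_0\|^2\le2\mathcal K$. By Lemma S1(i), the right side is at most
$$
\mathbb E\langle f-c,x-x_0\rangle-\mathcal K\le\tfrac12\mathbb E\|f-c\|^2 .
$$
Lemma S1(iii) gives $\bar Q(f)-\bar Q(c)\le\frac12R(f)+\frac12\|f-c\|^2$. Adding the two bounds proves the claim. ∎

#### S2.2.3 The Variational Argument

Let $\ell_f=\langle g,f-f^*\rangle-\|f-f^*\|^2/2$ be the log-likelihood ratio, where $g=Y-f^*$. We use Lemma S2 with $\Lambda$ equal to counting measure times Lebesgue measure, and
$$
G(Y,k,z)=\ell_f+\bar Q_k(f)-Q_k(z)-AR_k(f)+3\log\pi_k-S_0,\qquad f=\hat f_k(z).
$$
The posterior density is $e^G/Z$.

*Lower bound on $Z$.* Fix $k$, let $t^2=R_k(f^*)$, and draw $z\sim N(f^*,I)$ independently of $Y$. Then $S(z)=S_0$ and $\mathbb EQ_k(z)=\bar Q_k(f^*)$. Parts (ii) and (iii) of Lemma S1 give $\mathbb ER_k(f)\le4t^2$ and $\mathbb E\bar Q_k(f)\ge\bar Q_k(f^*)-t^2$. Hence
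$$
\mathbb E\log Z\ge\mathbb E\ell_f-(1+4A)t^2-3\log(1/\pi_k), \tag{S7}
$$
where $\mathbb E\ell_f=-t^2/2$.

*Upper bound on the value.* Take any regular law of $(Y,k,z)$, and put
$$
r^2=\mathbb E\|f-f^*\|^2,\qquad\bar R=\mathbb ER_k(f),\qquad\bar L=\mathbb E\log(1/\pi_k),\qquad I_0=I(Y;k,z).
$$
Let $W=f+g'$, with $g'\sim\mathcal N$ independent of everything else. Define
$$
c=\mathbb E[f\mid k,W],\qquad J=I(f;W\mid k).
$$
We have four bounds:
$$
\mathbb E\|f-c\|^2\le\bar R,\qquad J\le6r\sqrt{\bar R},\qquad S(k)\le\bar L,\qquad I(Y;k,W)\le\bar L+J. \tag{S8}
$$
The first holds because $\hat f_k(W)$ estimates $f$ with mean squared error $\bar R$. The second follows from Lemma S5 conditionally on $k$, and the Cauchy–Schwarz inequality. The third uses $\sum_k\pi_k\le1$. The fourth follows from the chain rule, the third bound, and data processing conditionally on $k$.

The relative entropy in the definition of $V$ equals
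$$
I_0-S(k)-S(z\mid k)=I_0-S(k)-J-S(z\mid k,W).
$$
Apply Lemma S6 conditionally on $(k,W)$, with the center $c$ above. Using (S8), we obtain
$$
V\le(\mathbb E\ell_f-I_0)+J+(\tfrac32-A)\bar R-2\bar L. \tag{S9}
$$

It remains to bound the likelihood term. Since $I(Y;k,z,W)=I_0$, Lemma S3(ii) gives
$$
\mathbb E\langle g,f-c\rangle\le\sqrt{2I_0\bar R}\le I_0+\bar R/2 .
$$
Since $c$ is a function of $(k,W)$ and $\mathbb E\|c-f^*\|^2\le r^2$, the same lemma gives
$$
\mathbb E\langle g,c-f^*\rangle\le r\sqrt{2(\bar L+J)}\le r^2/4+2(\bar L+J).
$$
Substituting both bounds in (S9), with $A=650$,
$$
V\le-\frac{r^2}4+3J-648\bar R\le-\frac{r^2}4+18r\sqrt{\bar R}-648\bar R\le-\frac{r^2}8 .
$$

Let $Z^+$ be defined with $G+\|f-f^*\|^2/8$ in place of $G$. Lemma S2 yields $\mathbb E\log Z^+\le0$. In particular $Z\le Z^+<\infty$ almost surely, so the posterior is proper. By Jensen's inequality and (S7),
$$
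B(f^*)/8\le\mathbb E\log(Z^+/Z)\le2601.5\,R_k(f^*)+3\log(1/\pi_k)
$$
for every $k$. This proves (9). ∎

### S2.3 Proof of Theorem 3

Now let $\ell_f=\log(p_f/p_{f^*})$. By (A2), $\mathbb E^*|\ell_f|$ is bounded on bounded sets, so Lemma S2 applies. Inequalities (S7), (S8) and (S9) did not use the form of the likelihood. In (S7) we now have $\mathbb E\ell_f\ge-Lt^2$.

Take a regular law and keep the notation of Section S2.2.3. By convexity, $c\in\mathcal F$. Put $d=\|c-f^*\|$ and $E=\{\|f-c\|\le\eta d\}$. If $Y\sim p_{f^*}$ were independent of $(k,z,W)$, then by (A3) both
$$
\exp\{\ell_f+\beta d^2(1-\mathsf T_c)\mathbf 1_E\}\qquad\text{and}\qquad\exp\{\beta d^2\,\mathsf T_c\}
$$
would have mean at most $2$. The Donsker–Varadhan inequality therefore gives
$$
\mathbb E\ell_f+\beta\,\mathbb E[d^2(1-\mathsf T_c)\mathbf 1_E]\le I_0+\log2,\qquad\beta\,\mathbb E[d^2\,\mathsf T_c]\le\bar L+J+\log2 .
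$$
By (S8), $\mathbb Ed^2\ge r^2-\bar R$ and $\mathbb E[d^2\mathbf 1_{E^c}]\le\eta^{-2}\bar R$. Adding the two inequalities,
$$
\mathbb E\ell_f-I_0\le-\beta r^2+\beta(1+\eta^{-2})\bar R+\bar L+J+\log4 .
$$
Insert this in (S9), and use $2J\le12r\sqrt{\bar R}\le\beta r^2/2+72\bar R/\beta$. The choice of $A$ gives $V\le-\beta r^2/2+\log4$. As in Section S2.2.3, the posterior is proper, and
$$
\tfrac\beta2B(f^*)\le\log4+(L+1+4A)R_k(f^*)+3\log(1/\pi_k)
$$
for every $k$. ∎

## S3 Proofs for Sections 2 and 4

### S3.1 Proof of Proposition 1

Here $\hat f$ is the projection onto $K$, and $Q(z)=\|z-\hat f(z)\|^2/2$. The points that project into the relative interior of $F$ are the orthogonal sums $z=f+n$, with $f$ in that relative interior and $n$ in the normal cone of $F$. Integrating $e^{-\phi\|n\|^2/2}$ over the cone gives $\omega(F)(2\pi/\phi)^{(M-\dim F)/2}$. This proves the first claim.

Under the rank condition, $w_\gamma\mapsto X_\gamma w_\gamma$ is an affine bijection from $\Delta^{|\gamma|-1}$ onto $F$, so $w_\gamma$ is uniform. The pyramid with base $F$ and apex $0$ has volume $\det(X_\gamma^\top X_\gamma)^{1/2}/|\gamma|!$ and height $\{\mathsf 1^\top(X_\gamma^\top X_\gamma)^{-1}\mathsf 1\}^{-1/2}$. Solving for the volume of the base gives (3). ∎

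### S3.2 Proof of Corollary 1

Let $u=\hat w(Y)-w^*$. The optimality condition for a projection gives $\|Xu\|^2\le\langle\epsilon,Xu\rangle$.

For (i), let $P$ project onto the given subspace. Since $\|u\|_1\le2$,
$$
\|Xu\|^2\le\|P\epsilon\|\,\|Xu\|+2\max_j|\langle\epsilon,(I-P)X_j\rangle| .
$$
The Gaussian maximal inequality then gives $R(f^*)\le\sigma^2q+4\sigma d\sqrt{2\log2N}$.

For (ii), $u$ sums to zero and is nonnegative off the support of $w^*$. Hence $\|u\|_1\le2\sqrt{\ell^*}\|u\|$, and
$$
\|Xu\|^2\le\|X^\top\epsilon\|_\infty\|u\|_1\le2\|X^\top\epsilon\|_\infty\sqrt{\ell^*/(M\underline\lambda)}\;\|Xu\| .
$$
Since $\mathbb E\|X^\top\epsilon\|_\infty^2\le C\sigma^2M\log2N$, we get $R(f^*)\le C\sigma^2\ell^*\log(2N)/\underline\lambda$.

Theorem 1 gives both bounds on $B(f^*)$. Every posterior draw lies in the simplex, so the eigenvalue condition gives the bound on $w-w^*$. ∎

### S3.3 Proof of Proposition 2

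Choose $j$ such that $w_j$ has prior mean at most $1/N$, and let $e^{-a}$ be the prior probability that $w_j\ge1/2$. The survival function of $w_j$ is log-concave, so it is at least $e^{-2as}$ for $s\in[0,1/2]$. Integrating gives $N/2\le a/(1-e^{-a})\le1+a$. Hence $e^{-a}\le e^{1-N/2}$, which also holds if this probability is zero.

Let $f^*=X_j$, and let $Z$ be the prior mean of the likelihood ratio against $f^*$. On the simplex, $\|Xw-X_j\|^2/2\le N/4$. So Jensen's inequality gives $\log Z\ge U-N/4$, where $U$ is a centered, possibly degenerate, Gaussian variable. Each likelihood ratio has mean one, and therefore
$$
\mathbb E^*\big[p(w_j\ge1/2\mid Y)\,\mathbf 1_{\{U\ge0\}}\big]\le e^{N/4}e^{1-N/2}\le1/4 .
$$
Thus $\mathbb E^*p(w_j<1/2\mid Y)\ge1/4$. When $w_j<1/2$ the loss is at least $N/16$, which proves the first claim. The second is Corollary 1(ii) with $\ell^*=1$ and $\underline\lambda=1/4$. ∎

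### S3.4 Proof of Corollary 2

The weights sum to at most one. Each penalty satisfies (A1), with $\hat w$ the minimizer of least norm. Theorem 2 directly covers $\tau=0$ and $\tau=\infty$.

For $0<\tau<\infty$, let $j=\lceil\sqrt M\log\tau\rceil$ and $a=\tau/\tau_j$, so that $0\le1-a\le M^{-1/2}$. Put $f=\hat f_\tau(Y)$. Since $h_{\tau_j}=ah_\tau$, the first-order conditions show that $f=\hat f_{\tau_j}(f+a(Y-f))$. By Lemma S1(ii),
$$
\|\hat f_{\tau_j}(Y)-f\|\le(1-a)\|Y-f\|\le M^{-1/2}(\|\epsilon\|+\|f-f^*\|).
$$
Hence $\sqrt{R_{\tau_j}(f^*)}\le2\sqrt{R_\tau(f^*)}+\sigma$. Also $\log\{16(1+j^2)\}\le Cc(\tau)$. Theorem 2 now gives the first bound.

Next, let $\mu\in\Delta^{N-1}$ have support $\gamma$, and let $f$ be the projection of $Y$ onto the convex hull of the columns of $X_\gamma$. Let $P$ project onto their span. Then
$$
\|f-f^*\|^2-\|X\mu-f^*\|^2\le2\langle\epsilon,f-X\mu\rangle-\|f-X\mu\|^2\le\|P\epsilon\|^2 .
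$$
So the estimator indexed by $\gamma$ has risk at most $\|X\mu-f^*\|^2+\sigma^2|\gamma|$. Its weight is at least $1/(4N^{|\gamma|+1})$, and Theorem 2 gives the second bound. ∎
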